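# Constructed Instruments in Binary Choice: Which Symmetries Allow Root-$n$ Estimation with an Unknown Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** The structural projection method of Dong, Gao, Linton and Peng (2026) estimates a linear model at rate root-$n$ without external instruments. It requires the conditional mean of the error to lie in a known space, such as the functions invariant under a symmetry. We determine how far this rate extends to their binary choice model, for every group of orthogonal symmetries. The $d$ regressors have a density bounded above and below on the unit ball, and the projection residual is independent of them. Its positive density and the conditional mean have $s>d/2+1$ derivatives.

Over sufficiently large bounded parameter sets, the minimax rate for the direction of the slope takes only two values. It is $n^{-(s+1)/(2s+3)}$ if the group acts as $\pm I$ on some plane of slopes and two admissible links differ by more than location and scale. Otherwise it is $n^{-1/2}$. With an even confounder, uniform root-$n$ estimation is thus possible under probit and under logit, but impossible under "probit or logit". Exchangeability of two units fails in the same way, whereas exchangeability of three gives root-$n$ with a nonparametric link. For the exceptional groups and a nonparametric link, weak endogeneity of size $a_n$ preserves root-$n$ exactly when $a_n=O(n^{-1/4})$.

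*Keywords*: Binary choice, Exchangeability, Minimax lower bound, Structural error projection

*JEL Classification*: C14, C25, C26

## 1 Introduction

When no external instrument is available, a slope can still be identified by restricting the form of the confounding. Dong, Gao, Linton and Peng (2026), hereafter DGLP, write the structural error as $\varepsilon=m(x)+e$ and require $m$ to belong to a known space $\mathcal S$. A function of the regressors that is orthogonal to $\mathcal S$ is then an instrument, and their Theorem 3.1 gives root-$n$ estimation in the linear model. Their Example 2.1.2 derives $\mathcal S$ from symmetry: $m$ may be even, exchangeable within a pair, or invariant under a general group.

Section 7.3 of DGLP proposes to apply the method to
$$
y=\mathrm I[x^\top\beta-m(x)\ge e],\qquad p(x)\equiv \mathbb E[y\mid x]=F(x^\top\beta-m(x)),\tag{1.1}
$$
where the distribution function $F$ of $e$, the link, may be unknown. They leave the theory open. Without confounding, an unknown link does not slow the estimation of coefficient ratios (Klein and Spady, 1993), so one might expect the linear result to carry over. We show that this depends on the symmetry. It fails for the vector versions of evenness and pairwise exchangeability.

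The closest earlier results concern panel data.

- Newey (1994) studies a panel probit whose individual effect has a nonparametric conditional mean. Gayle (2013) and Chen, Si, Zhang and Zhou (2017) allow an unknown link, and obtain root-$n$ limits at a fixed data generating process under rank conditions. Our upper bounds are uniform and impose no rank condition on $m$.
- Chamberlain (2010) shows that, with two periods and an unrestricted distribution of effects, only the logit has positive information. Davezies, D'Haultfœuille and Mugnier (2023) find further links that work with three periods. In (1.1) every smooth link works when it is known, so the obstruction is different.
- Altonji and Matzkin (2005) use exchangeability to control for endogeneity.

The exponent $(s+1)/(2s+3)$ is familiar from smoothed maximum score estimation. Horowitz (1992, 1993) attains rates of this form and proves them optimal under a conditional median restriction. Our kernel estimator adapts that idea and its panel version (Manski, 1987; Charlier, Melenberg and van Soest, 1995). Median restrictions are difficult because a change of slope can be hidden in an unknown scale function (Manski, 1988; Khan, 2013). Model (1.1) has no scale function, but we show that switching between two fixed links manufactures one. We know of no earlier lower bound of this kind with independent errors and finitely many links, and no earlier classification by symmetry.

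Under Assumption 2.1 below, the contributions are these.

**a**: If the group acts as $\pm I$ on a plane of slopes, any two links of different types force the rate $n^{-(s+1)/(2s+3)}$ over a sufficiently large parameter set. This rate is attained.

**b**: For every other group, we construct instruments orthogonal to both $\mathcal S$ and all functions of the index. They give root-$n$ estimation with a nonparametric link.

**c**: For the groups in **a** and a nonparametric link, the threshold at which weak endogeneity destroys the root-$n$ rate is $n^{-1/4}$.

Section 2 treats identification, Section 3 gives the estimators and lower bounds, and Section 4 concludes. The Appendix proves the results of Section 3.

We write $\|\cdot\|$ for the Euclidean norm. For a $j$ times continuously differentiable $f$, $\|f\|_{C^j}$ is the supremum of the operator norms of its derivatives of orders $0,\dots,j$. Integrals are with respect to Lebesgue measure. The positive constants $c,C$ may change from line to line. They depend only on $d$, the group, and the quantities fixed in Assumption 2.1.

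## 2 Binary Model Identification

### 2.1 Specification of the nuisance space

Let $\mathcal G$ be any group of orthogonal $d\times d$ matrices. Let $\mathcal S$ consist of the continuous functions $\mu$ on the closed unit ball with $\mu(gx)=\mu(x)$ for all $g\in\mathcal G$. The intercept is absorbed in $m$.

Let $V_0$ be the space of vectors fixed by all of $\mathcal G$, and let $V=V_0^\perp$. A slope in $V_0$ cannot be separated from $m$, so we take $\beta\in V$. Then $x^\top b\notin\mathcal S$ for all nonzero $b\in V$, which is the identifying condition of DGLP. Since the target is the direction of $\beta$, we assume $\dim V\ge2$ throughout.

A **sign plane** is a two-dimensional subspace of $V$ on which each $g\in\mathcal G$ acts as $I$ or as $-I$.

**Example 2.1.1**: Even Confounding. If $\mathcal G=\{I,-I\}$, then $V=\mathbb R^d$ and every plane is a sign plane.

**Example 2.1.2**: Exchangeable Units. Let $x$ stack $k$ characteristics of each of $J$ units, and let $\mathcal G$ consist of all permutations of the units. Then $V$ contains the vectors whose blocks sum to zero. For $J=2$ and $k\ge2$ the exchange acts as $-I$ on $V$, so there is a sign plane. For $J\ge3$ there is none. Indeed, a vector in a sign plane is fixed by every 3-cycle, so its blocks are equal and hence zero.

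**Example 2.1.3**: Dependence on Magnitudes. If $m$ depends only on $(|x_1|,\dots,|x_d|)$, then $\mathcal G$ consists of the diagonal sign matrices. Their common eigenvectors lie on the coordinate axes, so there is no sign plane.

### 2.2 Parameter identification

**Assumption 2.1.** Fix $L\ge1$ and an integer $s>d/2+1$.

(i) The data are $n$ i.i.d. draws from (1.1), with $e$ independent of $x$. The vector $x$ has a density on the unit ball that lies between two fixed positive constants.

(ii) $\beta\in V$, $1/L\le\|\beta\|\le L$, $m\in\mathcal S$ and $\|m\|_{C^s}\le L$.

(iii) $F$ belongs to a given tight family $\mathcal F$ of distribution functions with $s+1$ continuous derivatives. On each compact interval, uniformly over $\mathcal F$, these derivatives are bounded and $F'$ is bounded away from zero.

**Remark 2.1.** No smoothness or symmetry of the density of $x$ is required. Condition (iii) covers any finite set of smooth links with positive densities, as well as nonparametric families. The assumption implies $c\le p\le1-c$ and $\|p\|_{C^s}\le C$. It also implies that the inverses $F^{-1}$ have $s+1$ uniformly bounded derivatives on compact subsets of $(0,1)$.

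Let $\Theta$ be the set of admissible triples $(\beta,m,F)$, and write $u(x)=x^\top\beta-m(x)$. A tilde marks the objects of a second triple. Two links are of the *same type* if $F_1^{-1}\circ F_0$ is affine. We call $(\mathcal G,\mathcal F)$ **exceptional** if $\mathcal G$ has a sign plane and $\mathcal F$ contains links of different types.

The loss $\ell(\beta,\tilde\beta)$ is the sine of the angle between the two slopes. It is a metric on lines through the origin, and the line determines all coefficient ratios.

The first lemma is the source of the lower bound.

**Lemma 2.1.** *Let $F_0,F_1\in\mathcal F$ be of different types. There are $\sigma_0>\eta>0$ and $C^s$ functions $A,\tilde A$ on $\{|t|\le\eta,\ |\sigma-\sigma_0|\le\eta\}$, both even in $t$, such that*
$$
F_0\big(t+A(t,\sigma)\big)=F_1\big(\sigma t+\tilde A(t,\sigma)\big).\tag{2.1}
$$

Any even function $\sigma(x)$ close to $\sigma_0$ may be substituted in (2.1). Thus a homoskedastic model with link $F_0$ can reproduce a heteroskedastic model with link $F_1$.

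For the positive results, let $B_0$ be the open ball of radius $d^{-1/2}$ about the origin. The symbol $\omega$ denotes a smooth, nonnegative, nonzero radial function with compact support in $B_0$. For $\mu\in\mathcal S$, the vector $\int x\,\omega\mu$ is fixed by $\mathcal G$. Hence
$$
\int \omega(x)\,x^\top b\;\mu(x)\,dx=0\qquad(b\in V,\ \mu\in\mathcal S).\tag{2.2}
$$
This is a Lebesgue-measure version of the DGLP instrument. An unknown link calls for a second orthogonality.

**Lemma 2.2.** *Suppose that $\mathcal G$ has no sign plane. Let $(\beta,m)$ satisfy Assumption 2.1(ii), and let $b\in V$ be orthogonal to $\beta$. There is a function $z$ with compact support in $B_0$ and $\|z\|_{C^{s-1}}\le C$ such that, for all $\mu\in\mathcal S$ and all continuous $\gamma$,*
$$
\int z\mu=0,\qquad\int z\,\gamma(u)=0,\qquad\Big|\int z\,x^\top b\Big|\ge c\|b\|.\tag{2.3}
$$

Because the instrument is smooth, the slope is controlled by the weak seminorm
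$$
\|f\|_*=\sup\Big\{\Big|\int wf\Big|:\ w\text{ has compact support in }B_0,\ \|w\|_{C^{s-1}}\le1\Big\}.
$$

**Lemma 2.3.** *If $(\mathcal G,\mathcal F)$ is not exceptional, any two triples in $\Theta$ satisfy $\ell(\beta,\tilde\beta)\le C\|p-\tilde p\|_*$.*

*Proof of Lemma 2.1.* The function $G=F_1^{-1}\circ F_0$ is $C^{s+1}$ and not affine. Choose $t_0$ with $G''(t_0)\ne0$, and put $\sigma_0=G'(t_0)>0$. The function
$$
D(t,a)=\tfrac12\int_{-1}^1G'(a+rt)\,dr
$$
is $C^s$ and even in $t$. It satisfies $D(0,t_0)=\sigma_0$ and $\partial_aD(0,t_0)\ne0$.

The implicit function theorem gives a local $C^s$ solution of $D(t,A(t,\sigma))=\sigma$, which is even in $t$ by uniqueness. Hence $G(A+t)-G(A-t)=2\sigma t$. With $\tilde A=\{G(A+t)+G(A-t)\}/2$ we obtain $G(A+t)=\sigma t+\tilde A$. Applying $F_1$ gives (2.1). ∎

*Proof of Lemma 2.2.* We may take $\|b\|=1$. After subtracting a constant from $m$, we may also take $u(0)=0$.

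*Step 1: choice of a symmetry.* We claim that some $g\in\mathcal G$ has $\|\beta+g\beta\|\ge c$ and $\|b-gb\|\ge c$. The function $\sup_g\min(\|\beta+g\beta\|,\|b-gb\|)$ is continuous on the compact set of admissible pairs $(\beta,b)$. It therefore suffices to show that it never vanishes.

Suppose that it does, and let $\mathcal H$ be the stabilizer of $b$. This is a proper subgroup, and $g\beta=-\beta$ for all $g\notin\mathcal H$. Fix $g_0\notin\mathcal H$. For $g\in\mathcal H$ we have $g_0g\beta=-\beta=g_0\beta$, so $g\beta=\beta$.

Thus $\mathcal H$ is the kernel of the sign by which $\mathcal G$ acts on $\beta$, and it has index two. The orbit of $b$ is then $\{b,g_0b\}$. Its sum lies in $V\cap V_0$, so $g_0b=-b$. Hence $\beta$ and $b$ span a sign plane, a contradiction.

*Step 2: coordinates.* The vectors $\beta+g\beta$ and $\beta-g\beta$ are orthogonal. Choose orthonormal coordinates with first axis along $\beta+g\beta$ and with $x^\top(\beta-g\beta)=\tau x_2$, where $0\le\tau\le2L$. Then
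$$u(g^\top x)=u(x)-\tau x_2.$$
Put $v=b-gb$.

Invariance gives $\nabla m(0)\in V_0$, and the first axis lies in $V$. So $\partial_1u(0)=\|\beta+g\beta\|/2\ge c$. Since $s\ge2$, we have $\partial_1u\ge c$ on an open cube $U\subset B_0$ of fixed size about the origin.

The map $\Phi(x)=(u(x),x_2,\dots,x_d)$ is therefore a diffeomorphism on $U$. Its image contains a cube $(-\rho,\rho)^d$ with $\rho>0$ fixed. Write its inverse as $x_1=X(t,x_2,\dots,x_d)$. Then $\|X\|_{C^s}\le C$ and $\partial_tX\ge c$.

For $\phi$ with compact support in $(-\rho,\rho)^d$, let $w=(\phi\circ\Phi)\,\partial_1u$ on $U$ and $w=0$ elsewhere. Set $z_\phi(x)=w(x)-w(gx)$. Then $\|z_\phi\|_{C^{s-1}}\le C\|\phi\|_{C^{s-1}}$, and
$$\int z_\phi f=\int w(x)\{f(x)-f(g^\top x)\}\,dx.$$
So $z_\phi$ is orthogonal to $\mathcal S$. Changing variables to $(t,x_2,\dots,x_d)$ gives
$$
\int z_\phi\gamma(u)=\int\phi\,\{\gamma(t)-\gamma(t-\tau x_2)\},\qquad
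\int z_\phi\,x^\top b=\int\phi\,\Big(v_1X+\sum_{i\ge2}v_ix_i\Big).\tag{2.4}
$$

*Step 3: the coordinates other than $v_2$.* Let $\rho_1=\rho/(2+L)$, and let $\pi$ be a smooth even probability density supported in $[-\rho_1,\rho_1]$. Define
$$
\phi_0=\pi(t-\tau x_2/2)\prod_{i\ge2}\pi(x_i),\qquad\phi_1=-\partial_t\phi_0,\qquad\phi_j=-\partial_{x_j}\phi_0\quad(j\ge3).
$$
The map $(t,x_2)\mapsto(t-\tau x_2,-x_2)$ preserves these functions and Lebesgue measure. It reverses the sign of $\gamma(t)-\gamma(t-\tau x_2)$. Hence, for $j=1$ and $j\ge3$, the function $z_j=z_{\phi_j}$ satisfies both orthogonality conditions in (2.3).

Write $I_j=\int z_j\,x^\top b$. Integration by parts in (2.4) gives
$$
|I_1|=|v_1|\int\phi_0\,\partial_tX\ge c|v_1|,\qquad I_j=v_j+O(|v_1|)\quad(j\ge3).\tag{2.5}
$$

*Step 4: the coordinate $v_2$.* If $\tau=0$, take $\phi_2=-\partial_{x_2}\phi_0$ and $z_2=z_{\phi_2}$. By (2.4), both orthogonality conditions hold and $I_2=v_2+O(|v_1|)$.

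Now let $\tau>0$. Take a fixed $\omega$ supported in a ball inside $U$ that is small enough for $\Phi$ to map it into $[-\rho_1,\rho_1]^d$. Let $z_0$ be the multiple of $\omega(x)x^\top\beta$ with $\int z_0\,x^\top\beta=1$. It is orthogonal to $\mathcal S$ by (2.2), and to $x^\top b$ because $b\perp\beta$.

Put $\psi(t)=\int(z_0\circ\Phi^{-1})\,\partial_tX\,dx_2\cdots dx_d$. This function is supported in $[-\rho_1,\rho_1]$ and has $\|\psi\|_{C^{s-1}}\le C$. Moreover,
$$
\int\psi\gamma=\int z_0\gamma(u),\qquad\int\psi=0,\qquad\int t\psi(t)\,dt=1.
$$
With $N=\lceil1/\tau\rceil$ and $T=N\tau\in[1,1+2L]$, define
$$
\phi_2=T\tau\sum_{j=0}^{N-1}\psi(t+j\tau x_2)\,\pi(t+j\tau x_2-Tx_2)\prod_{i\ge3}\pi(x_i).
$$
In each term, $t$ lies between the two displayed arguments of $\psi$ and $\pi$, and these differ by $Tx_2$. So $|t|\le\rho_1$ and $|x_2|\le2\rho_1$ on the support. The weights sum to $T^2$ and $j\tau\le T$, so $\|\phi_2\|_{C^{s-1}}\le C$ however small $\tau$ is.

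Substitute $t'=t+j\tau x_2$ in the $j$th term. The differences of $\gamma$ telescope. Setting $t''=t'-Tx_2$ then gives
$$
\int\phi_2\{\gamma(t)-\gamma(t-\tau x_2)\}=\tau\iint\psi(t')\pi(t'')\{\gamma(t')-\gamma(t'')\}\,dt'dt''=\tau\int\psi\gamma .
$$
Therefore $z_2=z_{\phi_2}-\tau z_0$ satisfies both orthogonality conditions. Taking $\gamma(t)=t$ shows that $\int\phi_2x_2=1$. Also $\int\phi_2x_i=0$ for $i\ge3$. So again $I_2=v_2+O(|v_1|)$.

Together with (2.5), this gives $\max_{1\le j\le d}|I_j|\ge c\|v\|\ge c$. One of $z_1,\dots,z_d$ is the required instrument. ∎

*Proof of Lemma 2.3.* Write $\tilde\beta=\lambda\beta+b$ with $b\perp\beta$, so that $\ell(\beta,\tilde\beta)\le L\|b\|$. Put $\gamma(t)=\tilde F^{-1}(F(t))-\lambda t$ and $\mu=\lambda m-\tilde m\in\mathcal S$. Then
$$
r\equiv\gamma(u)-x^\top b-\mu=\tilde F^{-1}(p)-\tilde F^{-1}(\tilde p)=(p-\tilde p)H,
$$
where $H=\int_0^1(\tilde F^{-1})'(\tilde p+t(p-\tilde p))\,dt$. Remark 2.1 gives $\|H\|_{C^s}\le C$. Hence, for every group and link family,
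$$
\|r\|_*\le C\|p-\tilde p\|_*.\tag{2.6}
$$
If there is no sign plane, integrate $r$ against the instrument of Lemma 2.2. If all links have the same type, then $\gamma$ is affine. In that case, for $b\ne0$, integrate $r$ against $\omega(x)x^\top b/\|b\|$ and use (2.2) and $b\perp\beta$. Either way, $\|b\|\le C\|r\|_*$. ∎

## 3 Estimation and Lower Bounds

### 3.1 Estimation theory

Divide the cube $Q=[-d^{-1/2},d^{-1/2}]^d$ into $\lceil n^{1/(2s)}\rceil^d$ equal cubes. On each, regress $y$ on the polynomials of degree less than $s$, taking the minimum-norm solution if necessary. Call the fit $\hat p$, and set it to zero outside $Q$.

*The minimum distance estimator.* Fix a sequence in $\Theta$ whose regression functions are dense, in $L^2(Q)$, among those of $\Theta$. Choose the first triple whose value of $\|\hat p-p\|_*$ is within $n^{-1/2}$ of the infimum over $\Theta$. Let $\hat\beta_{\rm MD}$ be its slope. The instruments of Lemma 2.2 enter only the analysis and need not be estimated.

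*The kernel estimator.* Put $h=n^{-1/(2s+3)}$ and $\delta=h^{s+1}=(nh)^{-1/2}$. We use three ingredients.

- A finite set $\Gamma\subset\mathcal G$ that contains $I$ and whose common fixed vectors are exactly $V_0$. It exists because $d$ is finite.
- A maximal $\delta$-separated set $\mathcal N$ among the unit vectors $b\in V$ for which the points $gb$, $g\in\Gamma$, are distinct. Only finitely many proper subspaces of $V$ are excluded, so every unit vector of $V$ is within $\delta$ of $\mathcal N$.
- A bounded kernel $K$ supported on $[-1,1]$, with $\int K=1$ and $\int t^jK(t)\,dt=0$ for $1\le j\le s$.

For $b\in\mathcal N$ and distinct $g,g'\in\Gamma$, let $\nu$ be the unit vector along $(g-g')b$. Write $x=t\nu+\xi$ with $\xi\perp\nu$, and define
$$
\hat M_{gg'}(b)=\int h^{-1}K(t/h)\,\xi\,\omega(\xi)\,\{\hat p(g^\top x)-\hat p(g'^\top x)\}\,dx .
$$
Let $\hat\beta_{\rm K}$ minimize $\max_{g\ne g'}\|\hat M_{gg'}(b)\|$ over $\mathcal N$.

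**Theorem 3.1.** *Let Assumption 2.1 hold. Uniformly over $\Theta$ and over the density of $x$:*

*(i) $\mathbb E\,\ell(\hat\beta_{\rm K},\beta)\le Cn^{-(s+1)/(2s+3)}$;*

*(ii) if $(\mathcal G,\mathcal F)$ is not exceptional, $\mathbb E\,\ell(\hat\beta_{\rm MD},\beta)\le Cn^{-1/2}$.*

### 3.2 The minimax rate

Fix any density allowed by Assumption 2.1(i), and let
$$R_n=\inf_{\hat\beta}\sup_\Theta\mathbb E\,\ell(\hat\beta,\beta).$$
The infimum includes estimators that know this density.

**Theorem 3.2.** *Let Assumption 2.1 hold. There is $L_0$, depending only on $d$, $s$ and $\mathcal F$, such that for every $L\ge L_0$,*
$$
R_n\asymp\begin{cases}n^{-(s+1)/(2s+3)}&\text{if }(\mathcal G,\mathcal F)\text{ is exceptional},\\ n^{-1/2}&\text{otherwise.}\end{cases}
$$

The examples of Section 2.1 therefore have the following rates.

| Confounder | Known link | Probit or logit | Nonparametric link |
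|---|---|---|---|
| Even | $n^{-1/2}$ | $n^{-(s+1)/(2s+3)}$ | $n^{-(s+1)/(2s+3)}$ |
| Exchangeable, two units | $n^{-1/2}$ | $n^{-(s+1)/(2s+3)}$ | $n^{-(s+1)/(2s+3)}$ |
| Exchangeable, three or more units | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| Even in each coordinate | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1/2}$ |

**Remark 3.1.** (i) With a sign plane, narrowing a nonparametric family down to two types of link does not improve the rate at all.

(ii) The proof of Theorem 3.1(i) uses the model only through $\|p\|_{C^s}\le C$ and the factorization (A.2). The bound thus also holds in heteroskedastic models with these two properties.

### 3.3 Binary models under weak endogeneity

In the linear model, Corollary 3.1 of DGLP retains the root-$n$ rate however slowly the endogeneity vanishes. To study the same question here, let $\Theta(a)$ be the part of $\Theta$ on which $\|m-m(0)\|_{C^s}\le a$. Let $R_n(a)$ be the minimax risk over $\Theta(a)$.

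**Theorem 3.3.** *Let Assumption 2.1 hold and $0\le a\le1$.*

*(i) For every group and link family, $R_n(a)\le C(n^{-1/2}+a^2)$.*

*(ii) Suppose that $\mathcal G$ has a sign plane and $L\ge2$. Suppose also that, for some $F_0$ and $\eta_0\in(0,1)$, the family $\mathcal F$ contains $F_0\circ G^{-1}$ whenever $\|G-\mathrm{id}\|_{C^{s+1}(\mathbb R)}\le\eta_0$. Then, for $a\ge n^{-1/4}$,*
$$R_n(a)\ge c\,n^{-1/2}(na^4)^{1/(4s+6)}.$$

*Under the conditions of (ii), $R_n(a_n)=O(n^{-1/2})$ if and only if $a_n=O(n^{-1/4})$.*

**Remark 3.2.** The difficulty is also present at a single fixed model. For fixed $a>0$, one of the two models in the proof of (ii) does not depend on $n$:
$$p(x)=F_0\big(x_1+x_1\tanh(\alpha x_2)\big),$$
with $\alpha>0$ small. By Pinsker's inequality, the two sample laws are within $0.4$ in total variation when the constant $\kappa$ in that proof is small. At this model, a confidence set with 95% coverage throughout $\Theta(a)$ then contains both directions with probability at least $1/2$. Its expected $\ell$-diameter is at least a constant times $n^{-(s+1)/(2s+3)}$, although the confounder is analytic and as weak as one likes.

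## 4 Conclusions and Extensions

For orthogonal symmetries under Assumption 2.1, the root-$n$ rate of DGLP extends to binary choice with exactly one exception: a sign plane combined with uncertainty about the type of the link. This contradicts none of their theorems. It marks the limit of the extension they propose.

We have not treated $s\le d/2+1$ or designs that avoid the centre of symmetry. Theorem 3.3 locates the threshold but does not give the exact rate above it. The minimum distance estimator shows what is attainable, and we leave open a computationally simple version with a limit distribution.

## Appendix A: Proofs for Section 3

**Lemma A.1.** *Under Assumption 2.1 there is an event $\mathcal E$, determined by the regressors, with $\mathbb P(\mathcal E^c)\le C/n$. On $\mathcal E$, for every fixed $w\in L^2(Q)$ and $t>0$,*
$$
\mathbb P\Big(\Big|\int w(\hat p-p)\Big|>t\,\|w\|_{L^2}\,n^{-1/2}\ \Big|\ \text{regressors}\Big)\le C\exp(-ct^2).\tag{A.1}
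$$

*Proof.* Let $N=\lceil n^{1/(2s)}\rceil$. On each small cube, take the Lebesgue-orthonormal Legendre basis of the polynomials of degree less than $s$. Its population Gram matrix has fixed dimension and smallest eigenvalue at least $c$.

Each entry of the sample Gram matrix averages $n$ i.i.d. terms, each bounded by $CN^d$ and with variance at most $CN^d$. By Bernstein's inequality, all sample Gram matrices have smallest eigenvalue at least $c/2$, except with probability $CN^d\exp(-cn/N^d)$. This is at most $C/n$ because $s>d/2$. Call the good event $\mathcal E$.

On $\mathcal E$, least squares is a linear map from $\mathbb R^n$ to $L^2(Q)$ with norm at most $Cn^{-1/2}$, and it reproduces piecewise polynomials. Taylor's theorem approximates $p$ uniformly by such a polynomial within $CN^{-s}\le Cn^{-1/2}$. So the conditional bias of $\hat p$ has $L^2$ norm at most $Cn^{-1/2}$.

Also $\int w\hat p=\sum_ic_iy_i$ with $\sum_ic_i^2\le C\|w\|_{L^2}^2/n$. Hoeffding's inequality gives (A.1). ∎

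Since $\ell\le1$, in the upper bounds we may take $n$ large and work conditionally on regressors in $\mathcal E$.

*Proof of Theorem 3.1.* (i) Invariance of $m$ gives
$$
p(g^\top x)-p(g'^\top x)=x^\top(g-g')\beta\;q(x),\qquad q\ge c,\quad\|q\|_{C^s}\le C,\tag{A.2}
$$
where $q(x)=\int_0^1F'\big(rx^\top g\beta+(1-r)x^\top g'\beta-m(x)\big)\,dr$.

Let $M_{gg'}(b)$ be $\hat M_{gg'}(b)$ with $p$ in place of $\hat p$. Write $(g-g')\beta=v_0\nu+v_\perp$ with $v_\perp\perp\nu$. Then
$$
M_{gg'}(b)=hv_0\iint tK(t)\,\xi\,\omega(\xi)\,q(ht\nu+\xi)\,dt\,d\xi+\Big\{\iint K(t)\,\xi\xi^\top\omega(\xi)\,q(ht\nu+\xi)\,dt\,d\xi\Big\}v_\perp .
$$
Expand $q$ in $t$ to order $s-1$. The moment conditions on $K$ make the first term $O(h^{s+1})$. The matrix in braces is within $O(h)$ of $\int\xi\xi^\top\omega(\xi)q(\xi)\,d\xi$, whose eigenvalues on $\nu^\perp$ lie in $[c,C]$.

Put $W(b)=\max_{g\ne g'}\|M_{gg'}(b)\|$ and $D=\max_{g\ne g'}\|v_\perp\|$. We have shown that
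$$cD-C\delta\le W(b)\le CD+C\delta.$$

We next show that $D\asymp\ell(b,\beta)$. Subtracting a multiple of $b$ from $\beta$ changes no $v_\perp$, so $D\le2L\,\ell(b,\beta)$. For the converse, the choice of $\Gamma$ gives
$$
\max_{g\in\Gamma}\|(g-I)b'\|\ge c\|b'\|\qquad(b'\in V).\tag{A.3}
$$
Pick $g_0\in\Gamma$ with $\|g_0b-b\|\ge c$. Then pick $\lambda$ so that $\beta'=\beta-\lambda b$ satisfies $\|(g_0-I)\beta'\|\le D$.

Let $g\in\Gamma\setminus\{I,g_0\}$. The vector $(g-I)\beta'$ is within $D$ of the line spanned by $gb-b$, and within $2D$ of the line spanned by $gb-g_0b$. The points $b,gb,g_0b$ are distinct and lie on the unit sphere, so they form a triangle with circumradius at most one. By the law of sines, the angle between the two lines has sine at least $\|g_0b-b\|/2$.

Hence $\|(g-I)\beta'\|\le CD$ for all $g\in\Gamma$. By (A.3), $\ell(b,\beta)\le L\|\beta'\|\le CD$. Consequently
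$$
c\,\ell(b,\beta)-C\delta\le W(b)\le C\ell(b,\beta)+C\delta.\tag{A.4}
$$

Let $\hat W$ be the sample version of $W$. The weight functions in $\hat M_{gg'}$ are supported in $B_0$ for large $n$ and have $L^2$ norm $O(h^{-1/2})$. So (A.1) gives
$$\mathbb P(|\hat W(b)-W(b)|>t\delta)\le C\exp(-ct^2).$$
Choose $b_*\in\mathcal N$ with $\ell(b_*,\beta)\le\delta$. At most $Cj^d$ grid points $b$ have $j\delta\le\ell(b,\beta)<(j+1)\delta$. If $j$ exceeds a fixed constant and such a $b$ is selected, (A.4) forces $|\hat W-W|\ge cj\delta$ at $b$ or at $b_*$. Therefore
$$
\mathbb E\,\ell(\hat\beta_{\rm K},\beta)\le C\delta+C\delta\sum_{j\ge1}j^{d+1}\exp(-cj^2)\le C\delta .
$$

(ii) Let $\{\varphi_j:j\in\mathbb Z^d\}$ be the real orthonormal trigonometric basis of $L^2(Q)$, indexed by frequency. Each test function $w$ in the definition of $\|\cdot\|_*$ has a periodic $C^{s-1}$ extension. By Parseval's identity, its coefficients satisfy $\sum_j(1+\|j\|)^{2(s-1)}w_j^2\le C$.

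The Cauchy–Schwarz inequality and (A.1) give
$$
\mathbb E\|\hat p-p\|_*^2\le C\sum_j(1+\|j\|)^{-2(s-1)}\,\mathbb E\Big(\int\varphi_j(\hat p-p)\Big)^2\le C/n,\tag{A.5}
$$
since $2(s-1)>d$. In the seminorm $\|\cdot\|_*$, the selected regression function is within $2\|\hat p-p\|_*+n^{-1/2}$ of $p$. Lemma 2.3 completes the proof. ∎

For the lower bounds we use the two-point inequality (Tsybakov, 2009, Theorem 2.2). If two laws have Kullback–Leibler divergence at most $K_0$, every test between them has maximal error probability at least $\exp(-K_0)/4$.

Since $c\le p,\tilde p\le1-c$, the divergence between two sample laws is at most $Cn\int(p-\tilde p)^2$. Thus, for any class containing both triples,
$$
n\int(p-\tilde p)^2\le C\quad\Longrightarrow\quad\text{minimax risk}\ \ge c\,\ell(\beta,\tilde\beta).\tag{A.6}
$$

*Proof of Theorem 3.2.* The upper bounds are Theorem 3.1. For the bound $R_n\ge cn^{-1/2}$, apply (A.6) with $m=0$, one link, and two unit slopes in $V$ at angle $n^{-1/2}$.

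Now let $(\mathcal G,\mathcal F)$ be exceptional. Choose orthonormal coordinates whose first two axes span a sign plane. Every continuous even function of the pair $(x_1,x_2)$ then belongs to $\mathcal S$. Take $F_0,F_1,\sigma_0,\eta,A,\tilde A$ from Lemma 2.1.

Let $\chi$ be smooth and even, equal to one on $[-1/2,1/2]$ and zero outside $[-1,1]$. The function $\zeta(t)=\{1-\chi(t)\}/t$ is smooth and odd, and it is bounded together with each of its derivatives. With $h=n^{-1/(2s+3)}$, put
$$
\sigma(x)=\sigma_0+\kappa h^sx_2\,\zeta(x_1/h),
$$
where the constant $\kappa\in(0,1]$ is small enough that $|\sigma-\sigma_0|\le\eta$. This function is even, and its $C^s$ norm is bounded uniformly in $n$. Consider the triples
$$
\begin{aligned}
\beta&=\eta\,(1,0,\dots,0)^\top,& m(x)&=-A(\eta x_1,\sigma(x)),& F&=F_0,\\
\tilde\beta&=\eta\,(\sigma_0,\kappa h^{s+1},0,\dots,0)^\top,&\tilde m(x)&=-\tilde A(\eta x_1,\sigma(x)),&\tilde F&=F_1 .
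\end{aligned}
$$
Both confounders are even in $(x_1,x_2)$ and bounded in $C^s$. So both triples lie in $\Theta$ for all $n$, once $L$ exceeds a constant $L_0$.

By (2.1),
$$
p(x)=F_1\big(\eta x_1\sigma(x)-\tilde m(x)\big)=F_1\big(\tilde u(x)-\eta\kappa h^{s+1}x_2\,\chi(x_1/h)\big).
$$
Hence $|p-\tilde p|\le Ch^{s+1}\,\mathrm I[|x_1|\le h]$, and $n\int(p-\tilde p)^2\le Cnh^{2s+3}=C$. Since $\ell(\beta,\tilde\beta)\ge ch^{s+1}$, (A.6) gives the result. ∎

*Proof of Theorem 3.3.* (i) Use the minimum distance estimator over $\Theta(a)$. By (A.5), it suffices to show that any two triples in $\Theta(a)$ satisfy $\|b\|\le C(\Delta+a^2)$. Here $\Delta=\|p-\tilde p\|_*$, and $b,\gamma,\mu,r$ are as in the proof of Lemma 2.3.

Absorb $m(0)$ and $\mu(0)$ into $\gamma$. Then $\|m\|_{C^s}\le a$, $|\mu|\le Ca$, and $\gamma$ has two bounded derivatives on the relevant range. With $t=x^\top\beta$, we have, uniformly in $x$,
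$$
r=\gamma(t)-m\gamma'(t)-x^\top b-\mu+O(a^2),\qquad\gamma(t)=r+x^\top b+O(a).\tag{A.7}
$$
For $b\ne0$, let $z=\omega(x)x^\top b/\|b\|$. It is orthogonal to $\mu$ by (2.2), and to $\gamma(t)$ by reflection in $b^\perp$. The first part of (A.7) and (2.6) give
$$
c\|b\|\le\Big|\int zm\,\gamma'(t)\Big|+C(\Delta+a^2).
$$
Put $w=\beta^\top\nabla(zm)/\|\beta\|^2$, so that $\|w\|_{C^{s-1}}\le Ca$. Integration by parts gives $\int zm\,\gamma'(t)=-\int w\,\gamma(t)$ and $\int w\,x^\top b=0$. The second part of (A.7) now yields $|\int w\,\gamma(t)|\le Ca(\Delta+a)$, as required.

(ii) Use the coordinates and the cutoff $\chi$ from the proof of Theorem 3.2. For a small constant $\kappa\in(0,1/2]$, put
$$
\alpha=\kappa a,\qquad h=(na^4)^{-1/(2s+3)}\le1,\qquad\delta=\alpha h^{s+1}.
$$
The first triple has $\beta=(1,0,\dots,0)^\top$, $m=-x_1\tanh(\alpha x_2)$ and link $F_0$. Its index satisfies $|u|\le2$ and
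$$
u(x)-u(-x)=2x_1,\qquad u(-x)=-\exp(-2\alpha x_2)\,u(x).\tag{A.8}
$$
Let $\Lambda$ be smooth and even, with $\Lambda(t)=\log|t|$ for $|t|\ge1$. Set
$$G(t)=t+\delta\chi(t/4)\Lambda(t/h).$$
Then $\|G-\mathrm{id}\|_{C^{s+1}}\le C\delta h^{-s-1}=C\alpha$. The second triple is
$$
\tilde\beta=(1,\alpha\delta,0,\dots,0)^\top,\qquad\tilde m(x)=-\tfrac12\{G(u(x))+G(u(-x))\},\qquad\tilde F=F_0\circ G^{-1}.
$$
Both confounders are even in $(x_1,x_2)$ and have $C^s$ norm at most $C\alpha$. So both triples lie in $\Theta(a)$ when $\kappa$ is small.

We have $p=\tilde F(G(u))$, and (A.8) gives
$$
G(u)-\tilde u=\tfrac\delta2\Big\{\Lambda(u/h)-\Lambda\big(\exp(-2\alpha x_2)\,u/h\big)-2\alpha x_2\Big\}.
$$
This is $O(\alpha\delta)$ because $t\Lambda'(t)$ is bounded. It vanishes for $|x_1|\ge2h$, where $|u(\pm x)|\ge h$. Hence
$$n\int(p-\tilde p)^2\le Cn\alpha^2\delta^2h=C\kappa^4.$$
Finally,
$$
\ell(\beta,\tilde\beta)\ge c\,\alpha\delta=c\kappa^2\,n^{-1/2}(na^4)^{1/(4s+6)},
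$$
and (A.6) completes the proof. ∎
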